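# A Direct Convergence Proof for a Family of Multi-Step Subgradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tovbis, Krutikov, Stanimirović, Meshechkin, Popov and Kazakovtsev proved the convergence of a family of multi-step relaxation subgradient methods, with restarts and exact line search, for strictly convex functions on $\mathbb R^n$ with a bounded initial level set. We give a short, self-contained proof under the same assumptions and with the same constants. One telescoping identity shows that the search direction, once rescaled, is a convex combination of recent subgradients whose norm is at most the quantity tested in the restart rule. A limit of such vectors is the small subgradient whose existence the theorem asserts. The argument covers fixed and varying restart parameters together, and it requires no convergence theory for the built-in solver of inequalities.

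**Keywords:** relaxation subgradient method; conjugate subgradients; Kaczmarz algorithm; convergence proof

**MSC:** 90C25; 90C30

## 1. Introduction

Subgradient minimization goes back to Shor [1] and Polyak [2]. Wolfe [3] and Lemaréchal [4] obtained descent methods by moving against a short convex combination of the subgradients already computed. Later methods built on this principle include those of Konnov [5] and of Bethke, Griewank and Walther [6].

Another approach finds the direction by solving a system of linear inequalities with a learning algorithm. Krutikov and Petrova [7] used the Kaczmarz iteration [8] for this purpose, and Krutikov and Vershinin [9] used a correction involving the last two subgradients. Tovbis et al. [10] joined these methods into one family. Their main convergence result [10, Theorems 3 and 4] concerns exact line search on a strictly convex function with a bounded initial level set. For fixed restart parameters, each limit point of the restart points has a subgradient of explicitly bounded norm. If the restart tolerance tends to zero and the permitted cycle length tends to infinity, each such limit point is the minimizer.

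The proof in [10] is the only one known to us for the whole family. It first analyzes the inequality solver on a convex set separated from the origin, using four groups of estimates to bound the distance to a reference solution. It then supposes that the theorem fails, builds a separated neighborhood of the limiting subdifferential, and traps the subgradients in it until the solver's estimate is contradicted. The trapping uses two results quoted from [11]: upper semicontinuity of the subdifferential, and a lemma stating that the steps tend to zero. The contradiction argument is then repeated for varying parameters.

The aim of this work is to construct the required subgradient directly. We show that a multiple of the search direction is itself a short convex combination of subgradients (Lemma 1), and we pass to the limit (Theorem 2). This removes the reference solution, the residual estimates, the separated neighborhood, the appeal to semicontinuity and both contradiction arguments. We keep the lemma on vanishing steps and include its short proof (Lemma 2). These three statements make up the entire convergence proof.

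The ideas have precedents. Averaging subgradient inequalities at nearby points is standard for the methods of [3,4]; see [5, Lemma 3]. There the direction is a shortest convex combination by definition, whereas for the present family a norm bound has to be proved. Li and Terlaky [12] showed that the normalized perceptron produces short convex combinations; see also [13, Proposition 5]. Our telescoping sum can be read as the growth of a dual objective, a way of analyzing learning algorithms developed by Shalev-Shwartz and Singer [14]. Our contribution is to establish such a bound for every correction in the family of [10], with exactly the constant in its restart rule, and to shorten the convergence proof with it.

Section 2 fixes the notation. Section 3 studies the correction of the direction, and Section 4 proves the convergence theorem. Section 5 relates the key estimate to the conjugate gradient method, and Section 6 concludes.

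## 2. The Problem Formulation

Let $f:\mathbb R^n\to\mathbb R$ be convex, and hence continuous. Suppose that $D(x_0)=\{x: f(x)\le f(x_0)\}$ is bounded, and hence compact. Write $(\cdot,\cdot)$ for the scalar product, and put

$$d(x)=\min_{g\in\partial f(x)}\|g\|,\qquad R=\sup\{\|g\|: g\in\partial f(x),\ x\in D(x_0)\}.$$

The number $R$ is finite, because $\|g\|\le f(x+g/\|g\|)-f(x)$ for every nonzero $g\in\partial f(x)$.

The methods of [10] minimize $f$ by the steps

$$x_{k+1}=x_k-\gamma_k s_{k+1},\qquad \gamma_k\in\operatorname*{argmin}_{\gamma\in\mathbb R} f(x_k-\gamma s_{k+1}). \tag{1}$$

Given a nonzero vector $g_k$ with $(s_k,g_k)\le0$, the direction is corrected by

$$s_{k+1}=s_k+t_kp_k,\qquad p_k=g_k+\beta_kg_{k-1},\qquad t_k=\frac{1-(s_k,g_k)}{(p_k,g_k)}, \tag{2}$$

where

$$\beta_k=\begin{cases}-\alpha_k\,(g_k,g_{k-1})/\|g_{k-1}\|^2, & \text{if }(g_k,g_{k-1})<0,\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$

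The parameter $\alpha_k\in[0,1]$ may be chosen anew at each step. The choices $\alpha_k\equiv0$ and $\alpha_k\equiv1$ give the methods of [7] and [9], respectively.

The Cauchy–Schwarz inequality gives $(p_k,g_k)\ge0$, with equality only if $\alpha_k=1$ and $g_k$ is a negative multiple of $g_{k-1}$. In that case (2) is undefined, and any $\alpha_k<1$ avoids the problem. As is implicit in [10], we consider runs whose steps are defined. Thus $t_k>0$ and $\beta_k\ge0$ throughout.

## 3. The Methods for Solving Systems of Inequalities

The following lemma is the key estimate. It does not require the vectors $g_i$ to be separated from the origin. Denote

$$\Sigma_{q,k}=\sum_{i=q}^{k-1}\|g_i\|^{-2}.$$

**Lemma 1.** *Let $s_0=0$, $g_{-1}=0$ and $k\ge1$. Let $s_1,\dots,s_k$ be obtained by (2) and (3) from nonzero vectors $g_0,\dots,g_{k-1}$ with $(s_i,g_i)\le0$. Then a positive multiple $v$ of $s_k$ satisfies*

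$$v\in\operatorname{conv}\{g_0,\dots,g_{k-1}\},\qquad \|v\|\le\Sigma_{0,k}^{-1/2}. \tag{4}$$

**Proof of Lemma 1.** The increment $h_i=s_{i+1}-s_i=t_ig_i+t_i\beta_ig_{i-1}$ has nonnegative coefficients with sum $w_i=t_i+t_i\beta_i>0$. Put $W=w_0+\dots+w_{k-1}$. Since $s_0=0$ and $\beta_0=0$, the vector $v=s_k/W$ is a convex combination of $g_0,\dots,g_{k-1}$.

The choice of $t_i$ gives $(s_{i+1},g_i)=1$, and therefore $(h_i,g_i)\ge1$. If $\beta_i>0$, then $(p_i,g_{i-1})=(1-\alpha_i)(g_i,g_{i-1})\le0$, and therefore $(s_{i+1},g_{i-1})\le(s_i,g_{i-1})=1$. It follows that

$$\|h_i\|\ge\|g_i\|^{-1},\qquad (s_{i+1},h_i)\le w_i. \tag{5}$$

Sum the identity $\|s_{i+1}\|^2-\|s_i\|^2+\|h_i\|^2=2(s_{i+1},h_i)$ over $0\le i<k$. By the arithmetic–geometric mean inequality and (5),

$$2\|s_k\|\,\Sigma_{0,k}^{1/2}\le\|s_k\|^2+\Sigma_{0,k}\le 2W.$$

Dividing by $2W\,\Sigma_{0,k}^{1/2}$ gives (4). □

Section 4 uses nothing else from this section. For completeness, we show that (5) also yields the finite convergence result [10, Theorem 2], by the classical distance argument for relaxation methods [15].

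Let $G\subset\mathbb R^n$ be nonempty, convex and compact, with $0\notin G$. Let $\eta$ be its point nearest to the origin, and put $\rho_G=\|\eta\|$, $R_G=\max_{g\in G}\|g\|$ and $s^*=\eta/\rho_G^2$. The following algorithm from [10] seeks $s$ with $(s,g)>0$ for all $g\in G$. Its steps are always defined, since $G$ cannot contain two oppositely directed vectors.

> **Algorithm 1.** Input: $s_0\in\mathbb R^n$.
> 1. Put $k=0$ and $g_{-1}=0$.
> 2. Take any $g_k\in G$ with $(s_k,g_k)\le0$. If there is none, return $s_k$.
> 3. Compute $s_{k+1}$ by (2) and (3), increase $k$ by one, and go to step 2.

**Theorem 1.** *For such a set $G$, put $\Delta_k=s^*-s_k$ and $C=\|s_0\|+\rho_G^{-1}$. Each iterate of Algorithm 1 with $k\ge1$ satisfies*

$$\|\Delta_k\|^2\le\|\Delta_{k-1}\|^2-R_G^{-2},\qquad k/R_G^2\le\Sigma_{0,k}\le C^2-\|\Delta_k\|^2. \tag{6}$$

*In particular, the algorithm returns a solution after at most $R_G^2C^2$ corrections.*

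**Proof of Theorem 1.** The nearest-point property gives $(s^*,g)\ge1$ on $G$, so $(s^*,h_i)\ge w_i$. The derivation of (5) did not use $s_0=0$. Hence $(\Delta_{i+1},h_i)\ge0$ and

$$\|\Delta_i\|^2=\|\Delta_{i+1}+h_i\|^2\ge\|\Delta_{i+1}\|^2+\|g_i\|^{-2}.$$

Since $\|g_i\|\le R_G$ and $\|\Delta_0\|\le C$, this inequality and its sum over $i<k$ give (6). □

## 4. Convergence of the Subgradient Minimization Methods

The minimization method is Algorithm 2 of [10], written here with some steps merged.

> **Algorithm 2.** Input: $x_0\in\mathbb R^n$.
> 1. Put $k=j=0$.
> 2. (Restart.) Increase $j$ by one, put $q_j=k$, and choose numbers $\varepsilon_j\ge0$ and $m_j>0$. Reset $s_k=0$, and use $0$ in place of $g_{k-1}$ in the next correction.
> 3. Take $g_k\in\partial f(x_k)$ with $(s_k,g_k)\le0$. If $g_k=0$, return $x_k$.
> 4. Compute $s_{k+1}$ by (2) and (3), and $x_{k+1}$ by (1). Increase $k$ by one.
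> 5. If $\Sigma_{q_j,k}^{-1/2}<\varepsilon_j$ or $k-q_j>m_j$, go to step 2. Otherwise, go to step 3.

Step 3 is always possible. After a restart, $s_k=0$. Otherwise, exact line search gives $f'(x_k;-s_k)\ge0$, and this directional derivative equals $\max_{g\in\partial f(x_k)}(g,-s_k)$ [16, Theorem 23.4].

If the algorithm stops, it has found a minimizer, so we consider infinite runs. We call the iterations $q_j\le k<q_{j+1}$ the $j$-th *cycle*. Every cycle is finite by step 5. By (1), the values $f(x_k)$ are nonincreasing. Thus the iterates stay in the compact set $D(x_0)$, we have $\|g_k\|\le R$, and $f$ takes the value $f_\infty=\inf_k f(x_k)$ at every limit point of $\{x_k\}$.

The next lemma is known; it is quoted from [11] in [10, Lemma 3].

**Lemma 2.** *If $f$ is strictly convex and $D(x_0)$ is bounded, then $\|x_{k+1}-x_k\|\to0$ in every infinite run of Algorithm 2.*

**Proof of Lemma 2.** By compactness, it suffices to show that $a=b$ whenever $x_k\to a$ and $x_{k+1}\to b$ along a subsequence. Exact line search gives $f((x_k+x_{k+1})/2)\ge f(x_{k+1})$. In the limit, $f((a+b)/2)\ge f_\infty=f(a)=f(b)$, and strict convexity forces $a=b$. □

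We can now prove the main result. Parts (a) and (b) contain Theorems 3 and 4 of [10], respectively.

**Theorem 2.** *Let $f$ be strictly convex on $\mathbb R^n$, let $D(x_0)$ be bounded, and let Algorithm 2 generate an infinite sequence $\{x_k\}$. Then every limit point $x^*$ of $\{x_{q_j}\}$ satisfies*

$$d(x^*)\le d_0:=\limsup_{j\to\infty}\ \max\{\varepsilon_j,\ R/\sqrt{m_j}\}. \tag{7}$$

*In particular:*

*(a) If $\varepsilon_j=E_0>0$ and $m_j=M_0$ for all $j$, then $d(x^*)\le\max\{E_0,R/\sqrt{M_0}\}$. This bound equals $E_0$ when $M_0\ge R^2/E_0^2$.*

*(b) If $\varepsilon_j\to0$ and $m_j\to\infty$, then $x^*$ is the minimizer of $f$, and the whole sequence $\{x_k\}$ converges to it.*

**Proof of Theorem 2.** We may assume $d_0<\infty$. Fix $E>d_0$, and let $j\to\infty$ along a subsequence on which $x_{q_j}\to x^*$.

Since $\|g_i\|^{-2}\ge R^{-2}$ for every $i$, either test in step 5 implies

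$$\Sigma_{q_j,q_{j+1}}^{-1/2}\le\max\{\varepsilon_j,R/\sqrt{m_j}\}.$$

For large $j$, the right side is less than $E$. Hence there is a first index $k_j\in(q_j,q_{j+1}]$ with $\Sigma_{q_j,k_j}\ge E^{-2}$, and it satisfies $k_j-q_j\le\lceil R^2/E^2\rceil$. This bound does not depend on $j$, so Lemma 2 gives

$$r_j:=\max_{q_j\le i<k_j}\|x_i-x^*\|\to0.$$

Lemma 1, applied to the first $k_j-q_j$ steps of the cycle, gives a vector

$$v_j\in\operatorname{conv}\{g_i: q_j\le i<k_j\},\qquad\|v_j\|\le E.$$

For $q_j\le i<k_j$ and any $y\in\mathbb R^n$, the subgradient inequality and $f(x_i)\ge f_\infty=f(x^*)$ give

$$f(y)\ge f(x_i)+(g_i,y-x_i)\ge f(x^*)+(g_i,y-x^*)-Rr_j.$$

Averaging these inequalities with the weights of $v_j$, we obtain

$$f(y)\ge f(x^*)+(v_j,y-x^*)-Rr_j\qquad\text{for all }y. \tag{8}$$

Let $v$ be a limit point of the bounded sequence $\{v_j\}$. Then $\|v\|\le E$, and passing to the limit in (8) shows that $v\in\partial f(x^*)$. Thus $d(x^*)\le E$ for every $E>d_0$, which proves (7) and (a).

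In case (b), $d_0=0$, so $0\in\partial f(x^*)$ and $f_\infty=\min f$. Every limit point of the bounded sequence $\{x_k\}$ is then a minimizer. The minimizer is unique by strict convexity, so $x_k\to x^*$. □

**Note 1.** The accuracy estimate for the function value in [10] follows at once. Apply the subgradient inequality to the shortest subgradient at $x^*$, with $y$ the minimizer. This gives $f(x^*)-\min f\le d(x^*)\operatorname{diam}D(x_0)$, where $d(x^*)$ is bounded by (7).

## 5. Relation to the Conjugate Gradient Method

The constant in Lemma 1 cannot be improved. Suppose that $s_0=0$ and that the nonzero vectors $g_0,\dots,g_{k-1}$ are pairwise orthogonal. By induction, $\beta_i=0$, $(s_i,g_i)=0$ and $t_i=\|g_i\|^{-2}$. Therefore

$$s_k=\sum_{i=0}^{k-1}\frac{g_i}{\|g_i\|^2},\qquad \|s_k\|^2=W=\Sigma_{0,k},$$

and the norm bound in (4) is an equality. In the same situation, the vectors $\bar s_{i+1}=\|g_i\|^2s_{i+1}$ obey the Fletcher–Reeves recurrence [17]:

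$$\bar s_1=g_0,\qquad \bar s_{i+1}=g_i+\frac{\|g_i\|^2}{\|g_{i-1}\|^2}\,\bar s_i.$$

This is the computation behind [10, Theorem 5], which identifies the method without restarts with the conjugate gradient method on positive definite quadratics. That proof is already short and is independent of the convergence theorem, and we claim no simplification of it. Lemma 1 shows that the relation $\|v\|^{-2}=\sum_i\|g_i\|^{-2}$ of the quadratic case survives as the bound (4) when orthogonality is lost.

## 6. Conclusions

For strictly convex functions with a bounded initial level set, the convergence of the restarted methods of [10] with exact line search follows from two facts. The rescaled search direction is a convex combination of the current cycle's subgradients, with norm at most the quantity in the restart test. Also, the steps tend to zero. One passage to the limit then gives both convergence theorems of [10], for all admissible $\alpha_k\in[0,1]$ and with the original constants. Like those theorems, our result does not cover the practical version of the method, which uses inexact line search and no restarts.

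## References

1. Shor, N.Z. *Minimization Methods for Non-Differentiable Functions*; Springer: Berlin, Germany, 1985.
2. Polyak, B.T. A general method for solving extremum problems. *Sov. Math. Dokl.* **1967**, *8*, 593–597.
3. Wolfe, P. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study* **1975**, *3*, 145–173.
4. Lemaréchal, C. An extension of Davidon methods to non-differentiable problems. *Math. Program. Study* **1975**, *3*, 95–109.
5. Konnov, I. A non-monotone conjugate subgradient type method for minimization of convex functions. *J. Optim. Theory Appl.* **2020**, *184*, 534–546. Numbering as in arXiv:1904.06342.
6. Bethke, F.; Griewank, A.; Walther, A. A semismooth conjugate gradients method: Theoretical analysis. Preprint, Optimization Online, 2023.
7. Krutikov, V.N.; Petrova, T. A new relaxation method for nondifferentiable minimization. *Mat. Zap. Yakutsk. Gos. Univ.* **2001**, *8*, 50–60. (In Russian)
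8. Kaczmarz, S. Approximate solution of systems of linear equations. *Int. J. Control* **1993**, *57*, 1269–1271.
9. Krutikov, V.N.; Vershinin, Y.N. The subgradient multistep minimization method for nonsmooth high-dimensional problems. *Vestn. Tomsk. Gos. Univ. Mat. Mekh.* **2014**, *3(29)*, 5–19. (In Russian)
10. Tovbis, E.; Krutikov, V.; Stanimirović, P.; Meshechkin, V.; Popov, A.; Kazakovtsev, L. A family of multi-step subgradient minimization methods. *Mathematics* **2023**, *11*, 2264.
11. Demyanov, V. Nonsmooth optimization. In *Nonlinear Optimization*; Lecture Notes in Mathematics, Volume 1989; Springer: Berlin/Heidelberg, Germany, 2010; pp. 55–163.
12. Li, D.; Terlaky, T. The duality between the perceptron algorithm and the von Neumann algorithm. In *Modeling and Optimization: Theory and Applications*; Springer: New York, NY, USA, 2013; pp. 113–136.
13. Ramdas, A.; Peña, J. Towards a deeper geometric, analytic and algorithmic understanding of margins. *Optim. Methods Softw.* **2016**, *31*, 377–391. Numbering as in arXiv:1406.5311.
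14. Shalev-Shwartz, S.; Singer, Y. A primal-dual perspective of online learning algorithms. *Mach. Learn.* **2007**, *69*, 115–142.
15. Agmon, S. The relaxation method for linear inequalities. *Can. J. Math.* **1954**, *6*, 382–392.
16. Rockafellar, R.T. *Convex Analysis*; Princeton University Press: Princeton, NJ, USA, 1970.
17. Fletcher, R.; Reeves, C.M. Function minimization by conjugate gradients. *Comput. J.* **1964**, *7*, 149–154.
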